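# Focal Elements Under Repeated Opinion Exchange: Closed Models and Growth of the Core

Claude

*Autonomous unpublished manuscript*

**Abstract.** Networked agents who revise Dempster-Shafer (DS) opinions with the conditional update equation can create new focal elements as they do so. Two inexpensive opinion models, probability mass functions and Dirichlet bodies of evidence, are known to be preserved. We ask which other models are preserved, and what becomes of a model that is not. Among families of focal elements that contain all singletons, we show that the preserved ones are exactly those built from simplicial complexes by four explicit operations. For any $n$ focal elements on a frame of size $M$, the smallest preserved family containing them is a union of $O(n^2M^3)$ lattices of sets, which we compute in polynomial time. This family contains every focal element that can ever arise. In a network of $N$ agents it is exactly each follower's set of focal elements from step $N+M^5$ onward, provided that there are at least two followers, they stay strongly connected, and every leader is initially heard by one of them. When all singletons are initially focal, one parameter computable in polynomial time determines the size of this family up to a polynomial factor.

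## I. Introduction

***Motivation.*** A DS theoretic (DST) opinion on $M$ alternatives may assign mass to $2^M-1$ propositions, so applications restrict the propositions that can receive mass. In their study of opinion leaders under bounded confidence, Dabarera, Premaratne, Murthi, and Sarkar [1] analyze two such models. A probability mass function (p.m.f.) uses only singletons. A Dirichlet body of evidence also uses the whole frame. Their analysis relies on the fact that the conditional update equation (CUE) never leads out of either model.

Neither model can express partial ignorance, such as support for a pair of alternatives. It is therefore natural to ask which richer models the CUE preserves. If a model is not preserved, one would like to know in advance which propositions the agents will come to support, and how many there will be.

***Previous Work.*** The CUE is built from Fagin-Halpern (FH) conditionals [2], whose mass functions were studied in [3], [4]. The closest earlier result is the conditional core theorem of Wickramarathne, Premaratne, and Murthi [5], which identifies the focal elements of one FH conditional. Efficient computation of individual conditionals is treated in [6]. Iterating the conditional core theorem gives the focal elements produced by repeated exchange, but this may take exponential time and space. To our knowledge, neither the preserved models nor the outcome of this iteration have been described.

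The underlying set operation is a majority vote among three sets. Closure under unrestricted majority is determined by projections on pairs of points [7], and Mary and Strozecki [8] give polynomial-time membership tests for every fixed finite collection of Boolean operations. These results do not apply here, because our operation is permitted only under one inclusion and one non-inclusion. Without those conditions, even the Dirichlet model would generate all nonempty sets.

Two of our devices have precedents. The modules in Section IV-A come from the decomposition theory of set families [9]. The witness list in Section IV-B resembles the compact representations used in constraint satisfaction [10].

***Contributions.***

**(1)** We classify the preserved models that contain all singletons, i.e., those able to express every p.m.f. (Theorem 1).

**(2)** For arbitrary initial focal elements, we decide in polynomial time whether a proposition belongs to the smallest preserved model containing them (Theorem 2).

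**(3)** Under a connectivity assumption, the followers acquire this entire model within $N+M^5$ steps (Corollary 1).

**(4)** We compute a polynomial-size description of this model. If all singletons are initially focal, we also determine its size up to a polynomial factor (Theorem 3).

***Organization of Paper.*** Section II collects background. Section III reduces the evolution of focal elements to a closure rule. Section IV contains the main results, and Section V gives examples.

## II. Preliminaries

Two sets *overlap* if they intersect and neither contains the other. A set *avoids* $z$ if it does not contain $z$. The words minimal and maximal refer to inclusion.

***Relevant Notions from DS Theory.*** Let $\Theta$ be a frame with $M\ge 2$ points. A *body of evidence (BoE)* is given by a probability distribution $m$ on the nonempty subsets of $\Theta$. The sets of positive mass are its *focal elements*, and together they form its *core*. Put $\mathrm{Bl}(B)=\sum_{F\subseteq B}m(F)$ and $\mathrm{Pl}(B)=\sum_{F\cap B\ne\emptyset}m(F)$. When $\mathrm{Bl}(A)>0$, the FH conditional is

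$$\mathrm{Bl}(B|A)=\frac{\mathrm{Bl}(A\cap B)}{\mathrm{Bl}(A\cap B)+\mathrm{Pl}(A\setminus B)}.$$

The next lemma is known. We include a probabilistic proof in the spirit of [3], [4].

**Lemma 1 (Conditional Core Theorem [5]).** The focal elements of $\mathrm{Bl}(\cdot|A)$ are exactly the sets

$$X\cup(F_1\cap A)\cup\dots\cup(F_\ell\cap A),\qquad \ell\ge0, \tag{1}$$

where $X,F_1,\dots,F_\ell$ are focal for $m$, $X\subseteq A$, and no $F_t$ is contained in $A$.

*Proof.* Draw sets independently from $m$ until one lies in $A$. Let $R$ be the union of the intersections with $A$ of all these draws, including the last. Then $R\subseteq B$ iff a draw contained in $A\cap B$ occurs before any draw that meets $A\setminus B$. This event has probability $\mathrm{Bl}(B|A)$. So the law of $R$ is the conditional mass function, and its support is (1). ∎

***Relevant Notions from Set Systems.*** A *lattice* is a nonempty family of sets closed under union and intersection. For $D\subseteq A$, the *cube* $[D,A]$ is the lattice $\{B:D\subseteq B\subseteq A\}$. Its *dimension* is $|A\setminus D|$.

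## III. DST Modeling of Core Dynamics

### A. Opinion Updating

We use the setting of [1]. There are $N$ agents on a directed graph that may vary with time. At step $k$, agent $i$ *hears* the set $\mathcal N_{i,k}$ of its in-neighbors whose opinions are within its bound of confidence. The choice of distance between opinions plays no role below.

**Definition 1 (CUE).** Agent $i$ updates according to

$$\mathrm{Bl}_i(B)_{k+1}=\alpha_{i,k}\mathrm{Bl}_i(B)_k+\sum_{j\in\mathcal N_{i,k}}\ \sum_{A:\,\mathrm{Bl}_j(A)_k>0}\beta_{ij}(A)_k\,\mathrm{Bl}_j(B|A)_k,$$

with non-negative coefficients that sum to one. A *follower* updates receptively: $\beta_{ij}(A)_k=\mu_{ij,k}\,m_j(A)_k$. A *leader* updates cautiously: $\beta_{ij}(A)_k=\mu_{ij,k}\,m_i(A)_k$. We assume throughout that $\alpha_{i,k}>0$ and $\mu_{ij,k}>0$.

### B. Closed Models

**Definition 2 (Closed Model).** A *model* is a nonempty family $\mathcal F$ of nonempty sets. It is *preserved* if, whenever all agents' cores lie in $\mathcal F$, so do their updated cores. It is *closed* if

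$$X,F,A\in\mathcal F,\quad X\subseteq A,\quad F\not\subseteq A\quad\Longrightarrow\quad X\cup(F\cap A)\in\mathcal F. \tag{C}$$

Let $\Phi(\mathcal F)$ consist of the sets (1) with $A,X,F_t\in\mathcal F$, $X\subseteq A$, and $F_t\not\subseteq A$. Then $\Phi$ is monotone and $\mathcal F\subseteq\Phi(\mathcal F)$, with equality iff $\mathcal F$ is closed. Hence the smallest closed model containing $\mathcal G$ is its *closure* $\overline{\mathcal G}=\bigcup_r\Phi^r(\mathcal G)$.

**Proposition 1.** Let $\mathcal G$ be the union of the agents' initial cores.

**(i)** A model is preserved iff it is closed. In particular, all cores lie in $\overline{\mathcal G}$ at all times.

**(ii)** Suppose that

&emsp;**(a)** there are at least two followers, and the hearing relation among the followers is strongly connected at every step, and

&emsp;**(b)** each leader is heard by some follower at step $0$.

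Then every follower's core contains $\Phi^r(\mathcal G)$ at step $N+r$, for all $r\ge0$.

*Proof.* **(i)** Both strategies condition only on sets that are focal for some agent. By Lemma 1, cores in $\mathcal F$ are updated to cores in $\Phi(\mathcal F)$. Conversely, take two linked agents with the same BoE, whose core is $\mathcal F$. Under either strategy, their updated core is $\Phi(\mathcal F)$.

**(ii)** A follower keeps its core and acquires $\Phi(\mathcal F)$ for the core $\mathcal F$ of each agent it hears. By (b), each set in $\mathcal G$ is focal for some follower at step $1$. By (a), it reaches a new follower at each step until all have it. So all followers have $\mathcal G$ by step $N$. Each follower always hears another follower, and induction on $r$ completes the proof. ∎

## IV. Closed Models and the Growth of Cores

### A. Models That Contain All Singletons

A model on a nonempty frame $\Omega$ is *full* if it contains every singleton of $\Omega$. In this subsection we adjoin $\emptyset$ to every full model. This does not affect (C), because a nonempty $F\cap A$ equals $\{x\}\cup(F\cap A)$ for any of its points $x$. Taking $X=\emptyset$ shows that a closed full model is closed under intersection.

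The *graph* of a full model has vertex set $\Omega$, and its edges are the two-point members. A *complex* is a full model closed under taking subsets. Its members are called *faces*.

**Definition 3 (Lobe).** Let $B$ be a nonempty face of a complex. Delete $B$ from the graph, and let $Q$ be the vertex set of a connected component of what remains. We call $Q$ a *lobe at $B$* if $B\cup Y$ is a face for every face $Y\subseteq Q$.

**Definition 4 (Four Operations).** Let $\mathcal F_1,\mathcal F_2$ be full models on disjoint frames $\Omega_1,\Omega_2$.

**(i)** Their *sum* is $\mathcal F_1\cup\mathcal F_2$.

**(ii)** Their *stack* is $\mathcal F_1\cup\{\Omega_1\cup Y:Y\in\mathcal F_2\}\cup\{\{y\}:y\in\Omega_2\}$.

**(iii)** The *cap* of $\mathcal F_1$ is $\mathcal F_1\cup\{\Omega_1\}$.

**(iv)** Let $K$ be a complex and $\mathcal B$ a family of its nonempty faces. For each $B\in\mathcal B$, let $\mathcal H_B$ be a full model whose frame, and each of whose members with at least two points, is a union of lobes at $B$. The *graft* of these models on $K$ is

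$$K\cup\{B\cup Y:B\in\mathcal B,\ Y\in\mathcal H_B\}.$$

**Theorem 1.** The closed full models form the smallest class that contains all complexes and is stable under sums, stacks, caps, and grafts.

*Proof.* We first check that these constructions give closed models. Let $X,F,A$ be as in (C). The case $|A|\le1$ is trivial.

*Complexes, sums, and caps.* A complex contains every subset of $A$. In a sum, either $X,F,A$ belong to the same summand or $F\cap A=\emptyset$. In a cap, the new set can occur only as $F$, and then the result is $A$.

*Stacks.* If $A\subseteq\Omega_1$, then either $F\cap A\in\{\emptyset,A\}$ or $X,F,A\in\mathcal F_1$. If $A=\Omega_1\cup Y$ and $F$ meets $A$, then $F=\Omega_1\cup Y'$ with $Y'\not\subseteq Y$. The result is $\Omega_1\cup(X\setminus\Omega_1)\cup(Y\cap Y')$. It is a member because $X\setminus\Omega_1\in\mathcal F_2$ and $\mathcal F_2$ is closed.

*Grafts.* We may assume that $A=B\cup Y$, with $Y\in\mathcal H_B$, is not a face. Then $|Y|\ge2$, so $Y$ is a union of lobes. Two facts about the graph of $K$ are immediate:

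- A point of a lobe $Q$ has all its neighbors in $B\cup Q$.
- A point of $B$ is adjacent to every other point of $A$.

Consequently, a face that meets $Y$ lies in $B\cup Q$ for one lobe $Q\subseteq Y$. Also, the union of $B$ with any face contained in $A$ is a face.

Let $A'=B'\cup Y'$, with $Y'\in\mathcal H_{B'}$, be a non-face that meets $Y$ and does not contain $A$. We claim that

$$B'=B,\qquad\text{or}\qquad B\subseteq A'\subseteq B\cup Q\ \text{ for some lobe }Q\subseteq Y. \tag{2}$$

Suppose that $B'$ meets a lobe $Q\subseteq Y$. The two facts give $A'\subseteq B\cup Q$. Since $B\cup B'$ is a face and $A'$ is not, $Y'$ contains a point of $Q$. This point is adjacent to all of $B$, so $B\subseteq A'$.

Suppose instead that $B'$ misses $Y$, and pick $y\in Y\cap Y'$. The neighbors of $y$ include $B\cup B'$ and lie in $A\cap A'$. Thus $B'\subseteq B$. Moreover, $B$ misses $Y'$, since otherwise the two facts would give $A\subseteq A'$. Thus $B\subseteq B'$, and (2) follows.

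To verify (C), we may assume that $X\ne A$ and $F\not\supseteq A$. If $X$ is not a face, it meets $Y$, and so contains $B$ by (2). Hence, if $F$ misses $Y$, the result is either $X$ or a face.

If $F$ meets $Y$, then $F$ is not a face, because $F\not\subseteq A$. By (2), $F=B\cup Y'$ with $Y'\in\mathcal H_B$ and $Y'\not\subseteq Y$. The set $Z=Y\cap Y'$ is a nonempty union of lobes. It suffices to show that $(X\setminus B)\cup Z\in\mathcal H_B$.

This follows from (C) in $\mathcal H_B$ when $X\setminus B\in\mathcal H_B$. Otherwise, by (2) and the description of faces, $X\setminus B$ is a nonempty subset of one lobe $Q$. Pick $q\in X\setminus B$. By (C), $\{q\}\cup Z\in\mathcal H_B$. This set equals $Z$ or has at least two points, so it is a union of lobes. It therefore contains $Q$ and equals $(X\setminus B)\cup Z$.

*Converse.* Let $\mathcal F$ be closed and full on $\Omega$. We use induction on $|\Omega|$, the case $|\Omega|=1$ being trivial. Deleting $\Omega$ from $\mathcal F$ leaves a closed model. Using a cap if necessary, we may therefore assume that $\Omega\notin\mathcal F$. We may also assume that some member has at least two points, since otherwise $\mathcal F$ is a complex.

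Let $\Gamma$ be the graph of $\mathcal F$. A *gate* of a member $A$ is a point of $A$ with a neighbor outside $A$. Write $g(A)$ for the set of gates. Applying (C) repeatedly with edges as $F$ gives

$$X\cup Z\in\mathcal F\quad\text{whenever } X\in\mathcal F,\ X\subseteq A,\ Z\subseteq g(A). \tag{3}$$

In particular, a gate of $A$ is adjacent to every other point of $A$.

*Case 1: $\Gamma$ is connected.* Let $K$ consist of the sets all of whose subsets belong to $\mathcal F$. It is a complex with graph $\Gamma$. For each nonempty member $A$, the set $B=g(A)$ is nonempty, and $A\setminus B$ is a union of components of $\Gamma-B$. By (3), $B$ is a face and these components are lobes.

For each $B$ that is the gate set of some member other than $B$, form $\mathcal H_B$ from the sets $A\setminus B$ with $g(A)=B$, the singletons of their points, and $\emptyset$. By (3), the graft of these models on $K$ is $\mathcal F$. Their frames are smaller than $\Omega$, so it remains to show that they are closed.

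Take $X,Y',Y\in\mathcal H_B$ with $X\subseteq Y$ and $Y'\not\subseteq Y$. We may assume that $Z=Y\cap Y'$ is neither $\emptyset$ nor $Y$. Then $|Y|,|Y'|\ge2$, so $B\cup Y$ and $B\cup Y'$ both have gate set $B$. By (C), $A''=B\cup X\cup Z\in\mathcal F$.

Every point of $B$ is a gate of $A''$, because $A''\subseteq B\cup Y$. The points of $Z$ have all their neighbors in $B\cup Z$, so they are not gates. A point of $X\setminus Z$ is not adjacent to them, so it is not a gate either. Hence $g(A'')=B$ and $X\cup Z\in\mathcal H_B$.

*Case 2: $\Gamma$ is disconnected.* Call $Q\subseteq\Omega$ a *module* if $2\le|Q|<|\Omega|$ and no member overlaps $Q$. We first show that a module exists. If $\Gamma$ has an edge, take the component $Q$ containing it. A member that meets $Q$ without containing it has a gate in $Q$, and therefore lies in $Q$. If $\Gamma$ has no edge, take a minimal member with at least two points. An overlapping member would meet it in a singleton, and (C) would produce an edge.

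Fix a maximal module $Q$. If no member strictly contains $Q$, then $\mathcal F$ is a sum of closed models on $Q$ and $\Omega\setminus Q$. Assume otherwise. For members $A,F$, we have

$$Q\subseteq A,\quad F\cap A\ne\emptyset,\quad F\not\subseteq A\quad\Longrightarrow\quad Q\subseteq F. \tag{4}$$

Indeed, $F$ would otherwise miss $Q$, and for $q\in Q$ the member $\{q\}\cup(F\cap A)$ would overlap $Q$.

Let $A$ be a minimal member strictly containing $Q$. It is not a module, so some member $F$ overlaps it. By (4) and minimality, $F\cap A=Q$. Hence, by (C), the set

$$R=\{y\in\Omega:Q\cup\{y\}\in\mathcal F\}$$

contains $A$.

Let $H\not\subseteq Q$ be a member that meets $R$ and has at least two points. If $H$ missed $Q$, then (4), applied to $Q\cup\{y\}$ with $y\in H\cap R$, would give a contradiction. So $H\supseteq Q$. If some $y\in R$ lies outside $H$, then (C), applied to $A=H$, $F=Q\cup\{y\}$, and singletons $X$, shows that $H\subseteq R$.

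Thus no member overlaps $R$, and maximality of $Q$ forces $R=\Omega$. Every member with at least two points is now comparable with $Q$. So $\mathcal F$ is the stack of $\{X\in\mathcal F:X\subseteq Q\}$ and $\{H\setminus Q:Q\subseteq H\in\mathcal F\}$. Both are closed full models on smaller frames. ∎

### B. Arbitrary Initial Opinions

We now drop the assumption on singletons, and no longer adjoin $\emptyset$. Fix a model $\mathcal G$ of $n$ subsets of $\Theta$, called *generators*. A *member* now means a set in $\overline{\mathcal G}$.

Call a set *admissible* if it contains a generator and lies in a generator. Every member is admissible, since (C) produces a set between $X$ and $A$. By (C), two members containing a common generator intersect in a member. Hence each admissible set $S$ lies in a least member, denoted $\mathrm{cl}(S)$.

We will find $\mathrm{cl}(S)$ by descending through smaller and smaller members. The information needed for this descent concerns only triples of points.

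**Definition 5 (Witness List).** A set $B$ has the *pattern* $xy|z$ if $x,y\in B$ and $z\notin B$. The pair $x,y$ is unordered, and $x=y$ is allowed. A *witness list* is a family $\mathcal W$ with $\mathcal G\subseteq\mathcal W\subseteq\overline{\mathcal G}$. A member is *recorded* if each of its patterns is a pattern of some set in $\mathcal W$.

The notation is borrowed from rooted triples in phylogenetics. Fix a witness list and a member $E$. For $z\in E$, put

$$P_z=\bigcup_{W\in\mathcal W:\ z\notin W,\ W\not\subseteq E}(W\cap E),\qquad U_z=\bigcup_{W\in\mathcal W:\ z\notin W}(W\cap E).$$

Then $P_z\subseteq U_z\subseteq E\setminus\{z\}$. The definitions give three properties.

**(P1)** If $X\subseteq E$ is a member, so is $X\cup P_z$.

**(P2)** If a recorded member $B$ avoids $z$, then $B\cap E\subseteq U_z$. If also $B\not\subseteq E$, then $B\cap E\subseteq P_z$.

**(P3)** Let $z'\in E$. If $z'\notin P_z$, then $P_z\subseteq P_{z'}$. If $z'\notin U_z$, then $U_z\subseteq U_{z'}$.

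For the second part of (P2), use the patterns $xy|z$ with $y\in B\setminus E$. For (P3), note that every contributing witness also avoids $z'$.

Let $\mathcal C(E)$ be the smallest family satisfying the following rules.

**(R1)** It contains $G\cup P_z$ for each generator $G\subseteq E$ and each $z\in E\setminus G$.

**(R2)** It contains $U_z$ whenever some $C\in\mathcal C(E)$ satisfies $C\cup P_z=E$ and contains a generator avoiding $z$.

This family consists of at most $(n+1)M$ proper subsets of $E$. It is computable in time polynomial in $M$ and $|\mathcal W|$.

**Lemma 2.** Every set in $\mathcal C(E)$ is a member. More precisely, if $\mathcal W\cup\{E\}\subseteq\Phi^r(\mathcal G)$, then $\mathcal C(E)\subseteq\Phi^{r+2M+1}(\mathcal G)$.

*Proof.* One application of $\Phi$ produces $W\cup P_z$ for all witnesses $W\subseteq E$. This includes the sets in (R1).

Suppose that (R2) applies to a member $C$ and a generator $G\subseteq C$ avoiding $z$. Since $C\ne E$, we have $P_z\not\subseteq C$. So no set $W\cup P_z$ lies in $C$, and conditioning on $C$ produces

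$$X=G\cup\bigcup_{W\in\mathcal W:\ z\notin W,\ W\subseteq E}\big((W\cup P_z)\cap C\big).$$

Conditioning on $E$ then produces $X\cup P_z$. This set equals $U_z$, because $C\cup P_z=E$. Each use of (R2) thus costs two further applications of $\Phi$, and at most $M$ uses are needed. ∎

List the members as $B_1,B_2,\dots$, with the generators first, so that each later set arises by (C) from three earlier ones.

**Lemma 3.** Suppose that $B_1,\dots,B_{s-1}$ are recorded, and let $t\le s$. If $E\not\subseteq B_t$ and $B_t\cap E$ contains a generator, then $B_t\cap E$ lies in some set of $\mathcal C(E)$.

*Proof.* We use induction on $t$. Write $B=B_t$ and choose $z\in E\setminus B$. If $B\cap E\subseteq P_z$, then (R1), applied to a generator in $B\cap E$, gives the claim. If $B$ is a generator, then either this inclusion holds, or $B\subseteq E$ and (R1) applies to $B$ itself.

Otherwise $B=X\cup(F\cap A)$, where $X,F,A$ are earlier members satisfying the conditions of (C). If $E\not\subseteq A$, apply the induction hypothesis to $A\supseteq B$.

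So let $E\subseteq A$. Then $F\not\subseteq E$, and both $F$ and $X$ avoid $z$. By (P2), $F\cap E\subseteq P_z$. If $X\not\subseteq E$, then likewise $X\cap E\subseteq P_z$, so $B\cap E\subseteq P_z$ and we are done. If $X\subseteq E$, the induction hypothesis gives $C\in\mathcal C(E)$ containing $X$, and

$$B\cap E\subseteq X\cup P_z\subseteq C\cup P_z.$$

Suppose that $C\cup P_z=E$. A generator inside $X$ avoids $z$, so (R2) gives $U_z\in\mathcal C(E)$. By (P2), $U_z\supseteq X\cup P_z$.

Suppose instead that some $z'\in E$ lies outside $C\cup P_z$. Then $P_z\subseteq P_{z'}$ by (P3). There are two possibilities.

- The set $C=G\cup P_v$ comes from (R1). By (P3), $C\cup P_z\subseteq G\cup P_{z'}$, and the latter set is in $\mathcal C(E)$.
- The set $C=U_v$ comes from (R2), applied to $C'$ and a generator $G'\subseteq C'$ avoiding $v$. Then $G'\subseteq U_v$, so $G'$ avoids $z'$. Also $P_v\subseteq P_{z'}$, so $C'\cup P_{z'}=E$. Hence $U_{z'}\in\mathcal C(E)$, and it contains $U_v\cup P_z$ by (P3). ∎

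**Theorem 2.** For every model $\mathcal G$ of $n$ sets on $M$ points, the following hold.

**(i)** In time polynomial in $n$ and $M$, one can compute a witness list that records all members, compute $\mathrm{cl}(S)$ for any admissible $S$, and decide whether a given set belongs to $\overline{\mathcal G}$.

**(ii)** $\overline{\mathcal G}=\Phi^{M^5}(\mathcal G)$.

*Proof.* **(i)** Given $\mathcal W$ and an admissible $S$, perform the following descent. Start with a generator $E\supseteq S$. As long as some $C\in\mathcal C(E)$ contains $S$, replace $E$ by $C$. After at most $M-1$ replacements this ends at a set $E(S)\supseteq S$, which is a member by Lemma 2. Furthermore,

$$B_1,\dots,B_{s-1}\text{ recorded and }S\subseteq B_s\quad\Longrightarrow\quad E(S)\subseteq B_s. \tag{5}$$

Otherwise Lemma 3, applied to $B_s\cap E(S)\supseteq S$, would allow another replacement.

Begin with $\mathcal W=\mathcal G$. Compute $E(G\cup\{x,y\})$ for all generators $G$ and points $x,y$ for which $G\cup\{x,y\}$ is admissible. If an output is not recorded, add it to $\mathcal W$ and repeat. There are $M\binom M2$ possible patterns, so at most that many additions occur.

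On termination, every member is recorded. If not, let $B_s$ be the first unrecorded member. Let $xy|z$ be a pattern of $B_s$ that no witness has, and let $G\subseteq B_s$ be a generator. By (5), $E(G\cup\{x,y\})$ has this pattern, which contradicts termination.

For the final list, (5) gives $E(S)=\mathrm{cl}(S)$. A set $S$ is a member iff it is admissible and $\mathrm{cl}(S)=S$.

**(ii)** By Lemma 2, a descent uses at most $(M-1)(2M+1)\le2M^2$ applications of $\Phi$ beyond those that produce the current witnesses. Every member is the output of a descent with the final list. Hence $2M^2\big(M\binom M2+1\big)\le M^5$ applications suffice. ∎

Combining this with Proposition 1, we obtain

**Corollary 1.** Under assumptions (a) and (b) of Proposition 1, the core of every follower equals $\overline{\mathcal G}$ at every step $k\ge N+M^5$.

Under these assumptions, the eventual core does not depend on the values of the positive initial masses, on the CUE weights, or on which agent first held which focal element.

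### C. Shape and Size of the Closure

From now on, $\mathcal W$ records all members. For $w\in\Theta$, a *$w$-facet* is a maximal set among the members avoiding $w$.

**Lemma 4.** For each $w$ there are $O(nM^2)$ $w$-facets, and they can be listed in polynomial time.

*Proof.* Let $V_w$ be the union of the members avoiding $w$, and let $V_{w,t}$ be the union of those that also contain $t$. Both can be read from $\mathcal W$. We show that each $w$-facet $T$ has one of the forms

$$G\cap V_w\ \ (G\in\mathcal G),\qquad V_{w,t},\qquad C\cap V_w\ \ \big(C\in\mathcal C(\mathrm{cl}(V_{w,t}))\big), \tag{6}$$

where $t$ ranges over the points for which $V_{w,t}$ is admissible.

Some generator contains $T$. So if $T$ is not of the first form, there is a minimal member $E\supseteq T$ with $E\cap V_w\ne T$. Maximality of $T$ gives $w\in E$. Form $P_w$ relative to $E$. By (P1) and maximality, $P_w\subseteq T$.

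Choose $y\in(E\cap V_w)\setminus T$ and a member $Y\ni y$ avoiding $w$. Since $y\notin P_w$, (P2) gives $Y\subseteq E$. Thus $Y\cup P_w$ is a member that avoids $w$ and contains $y$. It cannot contain $T$, so there is a point $t\in T\setminus P_w$. By (P2) again,

$$T\subseteq V_{w,t}\subseteq E.$$

If $T\ne V_{w,t}$, minimality of $E$ gives $E=\mathrm{cl}(V_{w,t})$. By Lemma 3, some $C\in\mathcal C(E)$ contains $T$, and minimality of $E$ gives $C\cap V_w=T$. This proves (6).

There are at most $n+M+(n+1)M^2$ candidates in (6), and all avoid $w$. Test them for membership, and keep the maximal ones among those that pass. ∎

**Theorem 3.** Let $\mathcal G$ be a model of $n$ sets on $M$ points.

**(i)** The closure $\overline{\mathcal G}$ is a union of $O(n^2M^3)$ lattices. Each is generated under union by a list of at most $M$ sets, and all these lists can be computed in polynomial time.

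**(ii)** Suppose that $\mathcal G$ contains all singletons. Then $\overline{\mathcal G}\cup\{\emptyset\}$ contains only $O(nM^3)$ maximal cubes, and they can be listed in polynomial time. If $d$ is their largest dimension, then

$$2^d-1\le|\overline{\mathcal G}|\le O(nM^3)\,2^d.$$

*Proof.* **(i)** Take a point $w$, a $w$-facet $T$, and a generator $G\subseteq T$ with $G\cup\{w\}$ admissible. Consider the sets $F\cap T$, where $F$ is a member containing $G\cup\{w\}$. They are closed under intersection, so the unions of one or more of them form a lattice $\mathcal L$.

Each such $F$ satisfies $F\not\subseteq T$ and $G\subseteq F\cap T$. By (1) with $X=G$ and $A=T$, all sets in $\mathcal L$ are members. Moreover,

$$F\cap T=\bigcup_{x\in F\cap T}\big(\mathrm{cl}(G\cup\{w,x\})\cap T\big).$$

So $\mathcal L$ is generated under union by the sets $\mathrm{cl}(G\cup\{w,x\})\cap T$ with $x\in T$ and $G\cup\{w,x\}$ admissible. By Lemma 4, there are $O(n^2M^3)$ choices of $(w,T,G)$.

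A member $B$ that is not a generator lies strictly inside a generator. Choose a minimal member $F\supsetneq B$, a point $w\in F\setminus B$, and a $w$-facet $T\supseteq B$. The member $F\cap T$ contains $B$ and is smaller than $F$, so

$$B=F\cap T. \tag{7}$$

Taking a generator $G\subseteq B$ places $B$ in one of the lattices. The generators themselves are covered by $n$ one-element lattices.

**(ii)** The family $\mathcal F=\overline{\mathcal G}\cup\{\emptyset\}$ is closed under intersection. For a member $A$, put

$$D(A)=\{v\in A:A\setminus\{v\}\notin\mathcal F\}.$$

Then $[D(A),A]$ is the largest cube in $\mathcal F$ with top $A$. We claim that the top of a maximal cube is a generator, a $w$-facet, or the union of a $w$-facet with $\{w\}$, for some $w$.

Let $A$ be a member of none of these forms. Write $A=F\cap T$ as in (7), and pick $x\in T\setminus A$. By (C), $A^+=A\cup\{x\}$ is a member. Clearly $x\notin D(A^+)$.

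Let $v\in A\setminus D(A)$. Since $A$ is not a singleton, $A\setminus\{v\}$ is a member. It is not a $v$-facet, so some member $T'$ avoiding $v$ strictly contains it. There are two cases.

- If $x\in T'$, then $A^+\setminus\{v\}=T'\cap A^+$ is a member.
- If $x\notin T'$, then $T'\not\subseteq A^+$, and $A^+\setminus\{v\}=\{x\}\cup(T'\cap A^+)$ is a member by (C).

Hence $D(A^+)\subseteq D(A)$, and $[D(A),A]$ is not maximal. This proves the claim.

Lemma 4 now gives $O(nM^3)$ candidate tops. Theorem 2 computes their cubes, from which we keep the maximal ones. The size bounds follow because the maximal cubes cover $\mathcal F$. ∎

**Corollary 2.** Suppose that every singleton is initially focal for some agent, and let $d$ be as in Theorem 3.

**(i)** On any network, each opinion always has at most $O(nM^3)2^d$ focal elements. Given the heard agents and the weights, an exact CUE step takes a number of arithmetic operations polynomial in $N,n,M$, and $2^d$.

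**(ii)** Under assumptions (a) and (b) of Proposition 1, each follower has at least $2^d-1$ focal elements from step $N+M^5$ onward.

*Proof.* The counts follow from Proposition 1, Corollary 1, and Theorem 3. To perform a step, evaluate the CUE only for $A,B\in\overline{\mathcal G}$. The updated masses are supported on $\overline{\mathcal G}$. They are recovered, in order of increasing $|B|$, from $m(B)=\mathrm{Bl}(B)-\sum_{F\in\overline{\mathcal G},\,F\subsetneq B}m(F)$. ∎

## V. Examples and Discussion

All models below include the singletons, except in the last example.

### A. Closed Models

The p.m.f. model is a sum of points, and the Dirichlet model is its cap. Repeated sums and caps give every hierarchy, i.e., every full model without overlapping sets. Agents who assign mass only to the classes of a common taxonomy therefore never need more than $2M-1$ masses.

Overlap is also possible at linear cost. Take a tree, regarded as a complex. The leaves adjacent to a vertex $b$ are lobes at $\{b\}$, so a hierarchy can be grafted on each such set of leaves.

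### B. Growth of the Core

***Two Compound Propositions.*** Two overlapping sets $A,F$ add at most $A\cap F$ and the sets $(A\cap F)\cup\{x\}$, $x\in A\cup F$. Indeed, on $A\cup F$ the resulting family is the stack of the p.m.f. model on $A\cap F$ with a sum of two Dirichlet models, so it is closed.

***Three Compound Propositions.*** For $M\ge4$, take $\{c,z\}$, $\Theta\setminus\{z\}$, and $\Theta\setminus\{c,z\}$. Conditioning on the second set produces all pairs $\{c,x\}$ inside it. Conditioning on the third then produces all its nonempty subsets. Conditioning on the second again adjoins $c$ to them. Thus $\Phi^3(\mathcal G)$ contains all $2^{M-1}-1$ nonempty subsets of $\Theta\setminus\{z\}$.

***Intervals on a Scale.*** Let $\mathcal G$ consist of the intervals of $\{1,\dots,M\}$, $M\ge3$. For $1<i<M$, the point $i$ is a gate of $\{i,\dots,M\}$, so $\{i,M\}$ is a member. Hence each such $i$ is a gate of $\{1,\dots,M-1\}$, and (3) gives all nonempty subsets of this interval. By symmetry, the closure contains every nonempty set that omits $1$ or $M$. With $\Theta$, these sets form a capped complex, so they are the whole closure. The $M(M+1)/2$ intervals therefore grow to exactly $3\cdot2^{M-2}$ sets.

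### C. Limits of the Bounds

***Slow Growth.*** On $\{b,y_0,\dots,y_{M-2}\}$, put $e_i=\{y_i,y_{i+1}\}$. Take the compound generators $e_0$ and $e_i\cup\{b\}$, $1\le i\le M-3$. For $i\ge1$, the set $e_i$ can first arise only by conditioning on $e_i\cup\{b\}$. This is possible exactly when $e_{i-1}$ or $e_{i+1}$ is present. So $e_i$ first appears in $\Phi^i(\mathcal G)$, and $M-3$ rounds can be necessary.

***Missing Singletons.*** Take only the generators $\{o\}$, $\{o,a_1,b_1,\dots,a_r,b_r\}$, and $\{a_i,b_i,f_i\}$ for $1\le i\le r$. The closure adds exactly the unions of $\{o\}$ with pairs $\{a_i,b_i\}$. It has $2^r+r$ members and contains no cube of positive dimension. Theorem 3(ii) therefore fails without its assumption on singletons.

## VI. Conclusion

We have classified the CUE-preserved opinion models that can express every p.m.f. For arbitrary initial opinions, the smallest preserved model containing their cores has a short description that can be computed in polynomial time. Followers satisfying our connectivity assumptions acquire all of it within polynomially many steps. When the singletons are initially focal, the dimension of its largest cube determines its size up to a polynomial factor.

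These results concern which masses are positive at finite times, and not how large those masses are. If bounded confidence disconnects the followers, the closure is in general only an upper bound on their cores. Two problems remain open: the worst-case number of rounds, which lies between $M-3$ and $M^5$, and an analogue of Theorem 1 for models that omit some singletons.
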